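# A SHORT PROOF OF THE HINTERMÜLLER–KUNISCH MULTIPLIER THEOREM FOR POINTWISE CONTROL, STATE, AND GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex optimal control problems with a linear state equation, two-sided $L^r$ bounds on the control, and a strictly positive pointwise bound on the modulus of the state or of its derivative are considered. Under a range space constraint qualification, Hintermüller and Kunisch obtained Lagrange multipliers for such problems as limits of Moreau–Yosida approximations. A short proof of their theorem is given. A rescaling turns the constraint qualification into a Slater point. One inequality, used twice, then yields both the multiplier bound and the strong convergence of the controls. Compactness of the constraint operator is not needed. Under the regularity hypotheses of the same authors, their semismooth Newton method for a fixed regularization parameter is also shown to converge locally superlinearly in $L^r$, $2\le r<\infty$, with or without their lifting step.

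**Key words.** constraint qualification, gradient constraints, Lagrange multipliers, Moreau–Yosida regularization, pointwise state constraints, semismooth Newton method

**AMS subject classifications.** 49K20, 49M15, 90C25

## 1. Introduction

Lagrange multipliers for pointwise state constraints in the optimal control of elliptic equations are in general only measures. Their existence was established under Slater-type conditions by Casas [2] for bounds on the state, and by Casas and Fernández [3] for bounds on its gradient. Interiority conditions posed in the range of the state equation are discussed in [10]; see also [12].

Because of this low regularity, numerical methods usually work with regularized problems. The Moreau–Yosida technique, combined with a semismooth Newton method, is analyzed in [8]. Hintermüller and Kunisch [6] developed a framework for it that covers control, state, and gradient constraints together. Their main theorem [6, Theorem 2.1] assumes a range space condition, called (H4) below. It asserts that the regularized solutions converge strongly and that, along a subsequence, their multipliers converge to multipliers of the original problem. The proof bounds the adjoint state, the control multipliers, and the state multiplier in turn. It passes to the limit using compactness of the constraint operator and weak continuity of the objective and its derivative. It then recovers the regularity of the adjoint state by density, and strong convergence of the controls from the convergence of norms.

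In the present paper that theorem is derived from two observations. First, testing (H4) in a single direction and rescaling produces a Slater point. Second, the optimality condition of the regularized problem gives an inequality, (2.7), that can be evaluated at any feasible control. At the Slater point it bounds the state multiplier and the constraint violation. At a weak limit of the controls it shows that the limit is strong. The other dual variables are given by explicit formulas and require no estimates of their own. The adjoint estimate, the density argument, and the argument by convergence of norms disappear, and so do the compactness and weak continuity hypotheses.

Both observations have predecessors. The first is an elementary instance of the principle that conditions of Robinson type reduce to Slater's condition when the constraint set has interior points [1, section 2.3.4]. Testing with a Slater point is a standard way to bound approximate multipliers in $L^1$. The closest arguments known to us are those of Hintermüller, Schiela, and Wollner [7] and of Karl, Neitzel, and Wachsmuth [9, Lemma 4.10], where such a point is assumed. Here that argument is made available under (H4), and the same inequality also supplies the convergence of the primal variables.

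The second result of [6] is the local superlinear convergence in $L^r$ of a semismooth Newton method for the regularized problem. For $r>2$ a lifting step, related to the smoothing step of [13], is added there because the inverse generalized derivatives are bounded uniformly only in $L^2$. The corresponding bound in $L^r$ is left open in [6, Remark 3.1]. We prove it under the same hypotheses by an absorption argument of the kind familiar from elliptic estimates [4]. Theorems 3.2 and 3.3 of [6] then follow together, and the lifting step becomes optional.

Section 2 contains the setting and the complete proof of the multiplier theorem. Section 3, which is not needed for that proof, treats the Newton method. No result of [6] is used in either section.

## 2. Regularization and the first-order optimality system

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $\tilde\Omega\subset\Omega$ an open subset, $2\le r<\infty$, and $1/r+1/r'=1$. Let $W$ and $L$ be reflexive Banach spaces with $L^r(\Omega)$ continuously and densely embedded in $L$, so that $L^*$ embeds continuously in $L^{r'}(\Omega)$. We write $|\cdot|_s$ for the $L^s$-norm, $|\cdot|$ for the Euclidean norm, and $E$ for extension by zero from $\tilde\Omega$ to $\Omega$. The problem is

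$$
\text{minimize } J_1(y)+\frac\alpha2|u-u_d|_2^2\quad\text{subject to } Ay=Eu,\ \ u\in C_u,\ \ y\in C_y, \tag{P}
$$

where

$$
C_u=\{u\in L^2(\tilde\Omega):\underline\varphi\le u\le\bar\varphi\text{ a.e.}\},\qquad C_y=\{y\in W:|Gy|\le\psi\text{ in }\bar\Omega\}.
$$

The data satisfy

$$
\begin{gathered}
A\in\mathcal L(W,L),\quad G\in\mathcal L(W,\mathcal C(\bar\Omega)^l),\quad J_1\in\mathcal C^1(W,\mathbb R)\text{ convex},\quad\alpha>0,\\
u_d\in L^2(\tilde\Omega),\quad \underline\varphi,\bar\varphi\in L^r(\tilde\Omega),\quad \psi\in\mathcal C(\bar\Omega),\quad \psi\ge\underline\psi\text{ for a constant }\underline\psi>0.
\end{gathered}\tag{2.1}
$$

We keep the labels of [6] for the hypotheses.

**(H2)** $A:W\to L$ is a homeomorphism.

**(H4)** For some bounded set $M\subset C_y\times C_u$, the set $\{Ay-Eu:(y,u)\in M\}$ contains a neighborhood of $0$ in $L^r(\Omega)$.

Feasibility, which is (H1) in [6], follows from (H4). It is further assumed in [6] that $G$ is compact (H3), that $\underline\varphi,\bar\varphi\in L^{2(r-1)}(\tilde\Omega)$, that $J_1\in\mathcal C^{1,1}$, and that $J_1$ and $J_1'$ are weakly sequentially continuous. We do not need these assumptions.

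*Example.* For smooth $\Omega$, hypothesis (H2) holds with $A=-\Delta$, $W=W^{2,r}(\Omega)\cap W^{1,r}_0(\Omega)$, and $L=L^r(\Omega)$. State constraints correspond to $G=\mathrm{id}$ with $r>d/2$, and gradient constraints to $G=\nabla$ with $r>d$.

On $L^r(\tilde\Omega)$ define

$$
S=A^{-1}E,\qquad B=GS,\qquad f(u)=J_1(Su)+\frac\alpha2|u-u_d|_2^2 .
$$

Then (P) consists in minimizing the strictly convex $\mathcal C^1$ functional $f$ over the *feasible* controls, that is, those $u\in C_u$ with $|Bu|\le\psi$. The set $C_u$ is convex, closed, and bounded in $L^r(\tilde\Omega)$. Integrable functions on $\Omega$ are regarded as elements of $\mathcal M(\bar\Omega)=\mathcal C(\bar\Omega)^*$, and $G^*$ acts on $\mathcal M(\bar\Omega)^l$.

We first extract a Slater point from (H4). Take any $u_0\in C_u$. For small $\varepsilon>0$ there is $(y_1,u_1)\in C_y\times C_u$ with $Ay_1-Eu_1=\varepsilon Eu_0$, that is, $y_1=S(u_1+\varepsilon u_0)$. Hence

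$$
\hat u:=\frac{u_1+\varepsilon u_0}{1+\varepsilon}\in C_u\qquad\text{and}\qquad |B\hat u|=\frac{|Gy_1|}{1+\varepsilon}\le\frac{\psi}{1+\varepsilon}. \tag{2.2}
$$

This is the only use of (H4).

For $\gamma>0$ the regularized problem is

$$
\text{minimize } f(u)+\frac\gamma2\big|(|Bu|-\psi)^+\big|_2^2\quad\text{over } u\in C_u. \tag{P$_\gamma$}
$$

Its objective is continuous and strictly convex, and $C_u$ is weakly compact, so it has a unique solution $u_\gamma$. Put $y_\gamma=Su_\gamma$. The function $\xi\mapsto\frac12((|\xi|-\psi(x))^+)^2$ is half the squared distance to a ball. Its gradient is the $1$-Lipschitz map

$$
\pi(x,\xi)=\big(1-\psi(x)/|\xi|\big)^+\xi ,
$$

where the scalar factor is read as $0$ at $\xi=0$. With $\lambda^s_\gamma:=\gamma(1-\psi/|Bu_\gamma|)^+$, the optimality condition for $u_\gamma$ is therefore

$$
\int_\Omega\lambda_\gamma^s\,Bu_\gamma\cdot(Bu_\gamma-Bv)\le\langle f'(u_\gamma),v-u_\gamma\rangle\quad\text{for all }v\in C_u. \tag{2.3}
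$$

The remaining dual variables are defined by

$$
p_\gamma=-A^{-*}\big(J_1'(y_\gamma)+G^*(\lambda_\gamma^sGy_\gamma)\big)\in L^*, \tag{2.4}
$$

$$
\mu_\gamma=E^*p_\gamma-\alpha(u_\gamma-u_d),\qquad\bar\mu_\gamma=\mu_\gamma^+,\qquad\underline\mu_\gamma=(-\mu_\gamma)^+ . \tag{2.5}
$$

In this notation (2.3) reads $\int_{\tilde\Omega}\mu_\gamma(v-u_\gamma)\le0$. Choosing $v=\bar\varphi$ on $\{\mu_\gamma>0\}$ and $v=\underline\varphi$ elsewhere gives

$$
\bar\mu_\gamma(\bar\varphi-u_\gamma)=0,\qquad\underline\mu_\gamma(u_\gamma-\underline\varphi)=0\quad\text{a.e. in }\tilde\Omega. \tag{2.6}
$$

These are the multipliers of the regularized optimality system in [6]. Where $\underline\varphi=\bar\varphi$, that system determines only the difference $\bar\mu_\gamma-\underline\mu_\gamma$, and (2.5) is the usual normalization.

**LEMMA 2.1.** *Let (2.1) and (H2) hold. If $v\in C_u$ and $|Bv|\le\theta\psi$ with $0\le\theta\le1$, then for every $\gamma>0$*

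$$
\alpha|u_\gamma-v|_2^2+(1-\theta)\int_\Omega\lambda_\gamma^s|Bu_\gamma|^2\le\langle f'(v),v-u_\gamma\rangle. \tag{2.7}
$$

*Proof.* Where $\lambda_\gamma^s\ne0$ we have $|Bv|\le\theta\psi\le\theta|Bu_\gamma|$. Hence the left side of (2.3) is at least $(1-\theta)\int_\Omega\lambda_\gamma^s|Bu_\gamma|^2$. Since $J_1'$ is monotone, the right side is at most $\langle f'(v),v-u_\gamma\rangle-\alpha|u_\gamma-v|_2^2$. □

We now let $\gamma\to\infty$.

*Step 1: inequality (2.7) at the Slater point.* Take $v=\hat u$ and $\theta=1/(1+\varepsilon)$. The right side of (2.7) is bounded because $C_u$ is bounded. Since $|Bu_\gamma|\ge\underline\psi$ wherever $\lambda^s_\gamma\neq0$, we obtain

$$
\underline\psi^2\int_\Omega\lambda_\gamma^s\ \le\ \underline\psi\,\gamma\int_\Omega(|Bu_\gamma|-\psi)^+\ \le\ \int_\Omega\lambda_\gamma^s|Bu_\gamma|^2\ \le\ C, \tag{2.8}
$$

with $C$ independent of $\gamma$.

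*Step 2: inequality (2.7) at a weak limit.* Every sequence $\gamma\to\infty$ has a subsequence along which $u_\gamma\rightharpoonup u^*$ in $L^r(\tilde\Omega)$ for some $u^*\in C_u$. The functional $u\mapsto\int_\Omega(|Bu|-\psi)^+$ is convex and continuous, hence weakly lower semicontinuous. By (2.8) it vanishes at $u^*$, so $u^*$ is feasible. Taking $v=u^*$ and $\theta=1$ in (2.7) gives

$$
\alpha|u_\gamma-u^*|_2^2\le\langle f'(u^*),u^*-u_\gamma\rangle\to0 .
$$

As $|u_\gamma-u^*|\le\bar\varphi-\underline\varphi\in L^r(\tilde\Omega)$, dominated convergence yields $u_\gamma\to u^*$ in $L^r(\tilde\Omega)$. For every feasible $v$ the penalty vanishes, so $f(u_\gamma)\le f(v)$, and therefore $f(u^*)\le f(v)$. Thus $u^*$ is the unique optimal control. It follows that the whole family $u_\gamma$ converges to $u^*$, and $y_\gamma\to y^*:=Su^*$ in $W$.

*Step 3: the dual variables.* By (2.8), along a subsequence $\lambda_\gamma^s$ converges weakly-$*$ in $\mathcal M(\bar\Omega)$ to some $\lambda_*^s\ge0$. Since $Gy_\gamma\to Gy^*$ uniformly and $J_1'(y_\gamma)\to J_1'(y^*)$, formula (2.4) gives

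$$
p_\gamma\rightharpoonup p_*:=-A^{-*}\big(J_1'(y^*)+G^*(\lambda_*^sGy^*)\big)\quad\text{in }L^*,\text{ and hence in }L^{r'}(\Omega).
$$

By (2.5), $\bar\mu_\gamma$ and $\underline\mu_\gamma$ are then bounded in $L^{r'}(\tilde\Omega)$. Along a further subsequence they have weak limits $\bar\mu_*,\underline\mu_*\ge0$, and $\bar\mu_*-\underline\mu_*=E^*p_*-\alpha(u^*-u_d)$. Finally, (2.6) and the definition of $\lambda_\gamma^s$ give

$$
\langle\bar\mu_\gamma,\bar\varphi-u_\gamma\rangle+\langle\underline\mu_\gamma,u_\gamma-\underline\varphi\rangle+\langle\lambda_\gamma^s,\psi-|Gy_\gamma|\rangle\le0 .
$$

In each pairing the second factor converges strongly, so the inequality passes to the limit. There all three integrands are nonnegative, and so each of the three terms vanishes.

We have proved the following theorem, which contains [6, Theorem 2.1].

**THEOREM 2.1.** *Let (2.1), (H2), and (H4) hold. Then (P) has a unique solution $(y^*,u^*)$, and $(y_\gamma,u_\gamma)\to(y^*,u^*)$ strongly in $W\times L^r(\tilde\Omega)$ as $\gamma\to\infty$. Every sequence $\gamma\to\infty$ has a subsequence along which*

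$$
(p_\gamma,\bar\mu_\gamma,\underline\mu_\gamma)\rightharpoonup(p_*,\bar\mu_*,\underline\mu_*)\ \text{ in }L^*\times L^{r'}(\tilde\Omega)\times L^{r'}(\tilde\Omega),\qquad\lambda_\gamma^s\overset{*}{\rightharpoonup}\lambda_*^s\ \text{ in }\mathcal M(\bar\Omega).
$$

*In particular $p_\gamma\rightharpoonup p_*$ in $L^{r'}(\Omega)$. The limits satisfy*

$$
\begin{aligned}
&Ay^*=Eu^*&&\text{in }L^r(\Omega),\\
&A^*p_*+G^*(\lambda_*^sGy^*)=-J_1'(y^*)&&\text{in }W^*,\\
&\alpha(u^*-u_d)-E^*p_*+\bar\mu_*-\underline\mu_*=0&&\text{in }L^{r'}(\tilde\Omega),\\
&\bar\mu_*\ge0,\quad u^*\le\bar\varphi,\quad\bar\mu_*(u^*-\bar\varphi)=0&&\text{a.e. in }\tilde\Omega,\\
&\underline\mu_*\ge0,\quad u^*\ge\underline\varphi,\quad\underline\mu_*(u^*-\underline\varphi)=0&&\text{a.e. in }\tilde\Omega,\\
&\lambda_*^s\ge0,\quad|Gy^*|\le\psi,\quad\langle\lambda_*^s,\psi-|Gy^*|\rangle=0 .
\end{aligned}\tag{OS}
$$

*Remark 2.1.* If $G$ is compact, as in [6], then so is $G^*$ by Schauder's theorem. Formulas (2.4) and (2.5) then show that $(p_\gamma,\bar\mu_\gamma,\underline\mu_\gamma)$ converges strongly along the subsequence.

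*Remark 2.2.* System (OS) is also sufficient for optimality. Its last line gives $|Bu^*|=\psi$ almost everywhere with respect to $\lambda_*^s$. Hence, for feasible $v$,

$$
\langle f'(u^*),v-u^*\rangle=\int_{\bar\Omega}Bu^*\cdot(Bu^*-Bv)\,d\lambda_*^s+\int_{\tilde\Omega}(\bar\mu_*-\underline\mu_*)(u^*-v)\ge0 .
$$

*Remark 2.3.* As observed in [6], a Slater point $\hat u$ yields (H4) through the pairs $(S\hat u+A^{-1}\eta,\hat u)$ with $|\eta|_r$ small. By (2.2) the two conditions are thus equivalent under (2.1) and (H2). They can differ if $\psi$ has zeros, a case excluded from both Theorem 2.1 and [6, Theorem 2.1].

## 3. The semismooth Newton method for (P$_\gamma$)

Fix $\gamma>0$. Throughout this section we assume (2.1), (H2), $C_u\neq\emptyset$, and the following two hypotheses for some $\hat r\in(r,\infty)$.

**(H5)** $u_d,\underline\varphi,\bar\varphi\in L^{\hat r}(\tilde\Omega)$, and $j(u):=E^*A^{-*}J_1'(Su)$ defines a $\mathcal C^1$ map from $L^r(\tilde\Omega)$ to $L^{\hat r}(\tilde\Omega)$.

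**(H6)** $B^*\in\mathcal L(L^r(\Omega)^l,L^{\hat r}(\tilde\Omega))$.

In [6] the differentiability in (H5) is required on $L^2(\tilde\Omega)$, which implies the version above.

Let $P(x,\cdot)$ be the projection of $\mathbb R$ onto $[\underline\varphi(x),\bar\varphi(x)]$. Using the same letters for functions and their superposition operators, set

$$
z(u)=u_d-\frac1\alpha\big(j(u)+\gamma B^*\pi(Bu)\big),\qquad F_\gamma(u)=\alpha\big(u-P(z(u))\big).
$$

The map $z:L^r(\tilde\Omega)\to L^{\hat r}(\tilde\Omega)$ is locally Lipschitz continuous. Since $\mu_\gamma=\alpha(z(u_\gamma)-u_\gamma)$, relations (2.6) give $F_\gamma(u_\gamma)=0$. Define

$$
T(x,\xi)=\Big(1-\frac{\psi(x)}{|\xi|}\Big)I+\frac{\psi(x)}{|\xi|^3}\,\xi\xi^\top\ \text{ if }|\xi|>\psi(x),\qquad T(x,\xi)=0\ \text{ otherwise}.
$$

With $\chi(u)$ the characteristic function of $\{\underline\varphi\le z(u)\le\bar\varphi\}$, put

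$$
H(u)=j'(u)+\gamma B^*T(Bu)B,\qquad G_{F_\gamma}(u)=\alpha\,\mathrm{id}+\chi(u)H(u).
$$

Then $F_\gamma$ and $G_{F_\gamma}$ are the map and the generalized derivative of [6, (3.6) and Corollary 3.1]. Since $0\le T\le I$, $j$ is monotone, and $j'$ is continuous, we have

$$
(H(u)v,v)_{L^2}\ge0\ \text{ for all }v\in L^r(\tilde\Omega),\qquad u\mapsto\|H(u)\|_{\mathcal L(L^r,L^{\hat r})}\text{ is locally bounded}. \tag{3.1}
$$

### 3.1. Newton differentiability

The next lemma follows from the standard argument for superposition operators with a norm gap [5, 11, 13], which we include for completeness.

**LEMMA 3.1.** *For every $u\in L^r(\tilde\Omega)$,*

$$
|F_\gamma(u+h)-F_\gamma(u)-G_{F_\gamma}(u+h)h|_r=o(|h|_r)\quad\text{as }|h|_r\to0 .
$$

*Proof.* Let $(\Phi,D)$ be either $(\pi,T)$ or $(P,\mathbf 1_{[\underline\varphi,\bar\varphi]})$, and set

$$
\rho(x,\xi,\eta)=|\eta|^{-1}\,|\Phi(x,\xi+\eta)-\Phi(x,\xi)-D(x,\xi+\eta)\eta|,\qquad\rho(x,\xi,0)=0 .
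$$

Then $\rho\le2$, and $\rho\to0$ as $\eta\to0$ for fixed $x$ and $\xi$. Indeed, for $P$ it vanishes when $\eta$ is small. The map $\pi(x,\cdot)$ is smooth near $\xi$ unless $|\xi|=\psi(x)$. In that case it is pieced together from two smooth maps that vanish at $\xi$, and $T$ is at each point the derivative of the piece in use.

Fix $w\in L^{\hat r}$ and let $1/s=1/r-1/\hat r$. Dominated convergence along a.e. convergent subsequences shows that $|\rho(\cdot,w,e)|_s\to0$ as $|e|_{\hat r}\to0$. By Hölder's inequality,

$$
|\Phi(w+e)-\Phi(w)-D(w+e)e|_r=o(|e|_{\hat r}). \tag{3.2}
$$

Apply (3.2) to $\pi$ with $w=Bu$ and $e=Bh$. Together with (H5) and (H6), this gives

$$
z(u+h)-z(u)=-\alpha^{-1}H(u+h)h+o(|h|_r)\quad\text{in }L^{\hat r}(\tilde\Omega).
$$

Now apply (3.2) to $P$ with $w=z(u)$ and $e=z(u+h)-z(u)$. Since $|e|_{\hat r}=O(|h|_r)$, the assertion follows. □

### 3.2. A uniform bound for the inverse in $L^r(\tilde\Omega)$

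Positivity of $H(u)$ gives an estimate in $L^2$, and its smoothing property gives one in $L^{\hat r}$. The exponent $r$ lies between the two.

**LEMMA 3.2.** *Let $K>0$, and let $H\in\mathcal L(L^r(\tilde\Omega),L^{\hat r}(\tilde\Omega))$ satisfy $\|H\|\le K$ and $(Hv,v)_{L^2}\ge0$ for all $v$. Let $\chi$ be the characteristic function of a measurable set. Then $\alpha\,\mathrm{id}+\chi H$ is invertible on $L^r(\tilde\Omega)$, and the norm of its inverse is bounded in terms of $\alpha$, $K$, $r$, $\hat r$, and $|\tilde\Omega|$ only.*

*Proof.* Below, $C$ denotes constants depending only on these quantities. For $v\in L^r(\tilde\Omega)$ put $g=\alpha v+\chi Hv$ and $w=\alpha v-g=-\chi Hv$. Then

$$
0\le(Hw,w)=\alpha(Hv,w)-(Hg,w)=-\alpha|w|_2^2-(Hg,w).
$$

Hence $|w|_2\le\alpha^{-1}|Hg|_2\le C|g|_r$. Also $|w|_{\hat r}\le K|v|_r$. Since $2\le r<\hat r$, the inequalities of Hölder and Young give $|w|_r\le\frac{\alpha}{2K}|w|_{\hat r}+C|w|_2$. Therefore

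$$
\alpha|v|_r\le|g|_r+|w|_r\le\frac\alpha2|v|_r+C|g|_r ,
$$

that is, $|v|_r\le C|g|_r$.

The same estimate holds with $tH$ in place of $H$, uniformly for $t\in[0,1]$. By the method of continuity [4, Theorem 5.2], if the operators on a line segment are uniformly bounded below and one endpoint is surjective, then so is the other. The operator $\alpha\,\mathrm{id}$ is surjective, and hence so is $\alpha\,\mathrm{id}+\chi H$. □

### 3.3. Local q-superlinear convergence

Let $N(u)=u-G_{F_\gamma}(u)^{-1}F_\gamma(u)$. The two algorithms of [6] are

$$
u^{k+1}=N(u^k)\quad\text{(without lifting)},\qquad u^{k+1}=P\big(z(N(u^k))\big)\quad\text{(with lifting)}.
$$

In step (iii) of [6, Algorithm 2] the first summand $u_d$ is to be read as $\alpha u_d$, in accordance with [6, (3.6)].

**THEOREM 3.1.** *Let (2.1), (H2), (H5), and (H6) hold, let $C_u\ne\emptyset$, and fix $\gamma>0$. If $u^0$ is sufficiently close to $u_\gamma$ in $L^r(\tilde\Omega)$, then both iterations are well defined and converge q-superlinearly to $u_\gamma$ in $L^r(\tilde\Omega)$.*

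*Proof.* By (3.1) and Lemma 3.2, the operators $G_{F_\gamma}(u)^{-1}$ exist and are uniformly bounded on $L^r(\tilde\Omega)$ for $u$ near $u_\gamma$. Lemma 3.1 then gives

$$
|N(u)-u_\gamma|_r\le C\,|F_\gamma(u)-F_\gamma(u_\gamma)-G_{F_\gamma}(u)(u-u_\gamma)|_r=o(|u-u_\gamma|_r).
$$

The map $P\circ z$ is locally Lipschitz continuous on $L^r(\tilde\Omega)$ and fixes $u_\gamma$. Hence also $|P(z(N(u)))-u_\gamma|_r=o(|u-u_\gamma|_r)$. On a sufficiently small ball around $u_\gamma$, each iteration therefore at least halves the error. The iterates stay in this ball and converge, and the two estimates show that the rate is q-superlinear. □
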